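# Counting the Local Minima of the Nearest Gcd Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the nearest pair of complex polynomials of degree at most $d$ with a common root, in a Euclidean norm, amounts to minimizing a rational function of two real variables. We prove that the largest possible number of its local minima of relative depth $\delta\in(0,1]$ is of order $d\cdot\min(d,\log(2/\delta))$. The constants are absolute and no regularity is assumed.

Thus there can be quadratically many local minima, but only $O(bd)$ of them can be told apart with $b$ bits of relative precision. We deduce that, in the monomial basis, normalized data perturbed by complex Gaussian noise of size $\sigma\le1$ give $O(d\log(d/\sigma))$ real critical points on average.

## 1 Introduction

### 1.1 A counting problem

Let $e(z)=(e_0(z),\dots,e_d(z))$ be a basis of the space $\mathbf C_d[z]$ of polynomials of degree at most $d$, and give this space the Hermitian norm for which $e$ is orthonormal. The nearest gcd problem asks for the pair with a common root that is closest to a given pair $(f,g)$. By a formula of Karmarkar and Lakshman [8], the squared distance from $(f,g)$ to the pairs vanishing at $z$ is

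$$F(z)=\frac{|f(z)|^2+|g(z)|^2}{\sum_{k=0}^d|e_k(z)|^2}. \tag{1}$$

So one has to minimize $F$ on the Riemann sphere $\widehat{\mathbf C}$.

Chèze, Yakoubsohn, Galligo and Mourrain [5] do this by a certified bisection. Their complexity bound involves a parameter $N$, which is at least the number of isolated real critical points of $F$ and is left unestimated. They also point out that local methods depend on a good starting point. Both issues lead to the same question:

*How many local minima can $F$ have, and how many of them are visible at a given precision?*

We answer it for a larger class of functions. A *polynomial vector* is a polynomial map from $\mathbf C$ to some $\mathbf C^n$, and its degree is the largest degree of a component. A *Hermitian quotient of degree $d\ge1$* is a function

$$F(z)=\|u(z)\|^2/\|e(z)\|^2,$$

where $u$ and $e$ are polynomial vectors of any dimensions, $\deg u\le\deg e=d$, and $e$ has no zero. It extends smoothly to $\widehat{\mathbf C}$. The function (1) is the case $u=(f,g)$.

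For $\delta\ge0$, we call a finite set $Z\subset\widehat{\mathbf C}$ *$\delta$-separated* if every path joining two distinct points $z,z'\in Z$ contains a point where

$$F>(1+\delta)\max\big(F(z),F(z')\big).$$

Let $M_\delta(F)$ be the largest cardinality of such a set. Its points can always be taken to be local minima (Lemma 2.1), so we call $M_\delta(F)$ the *number of local minima of relative depth $\delta$*. If $F$ has finitely many local minima, their number is $M_0(F)$.

### 1.2 Our approach

The gradient of $\log F$ is governed by the angle between two polynomial vectors of degree at most $2d$. Given a precision of $L$ bits, we cover the minima by $O(d/L)$ annuli adapted to the data. On each annulus the directions of the two vectors are approximated by those of vectors of degree $O(L)$. A Bézout-type bound then leaves $O(L^2)$ minima per annulus. An explicit family shows that the resulting count is sharp.

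**Theorem 1.1** *There are absolute constants $c,C>0$ with the following properties. Let $d\ge1$ and $0\le\delta\le1$. Put*

$$L=\min\big(d,\ \log_2(2/\delta)\big),$$

*with $L=d$ if $\delta=0$.*

1- *Every Hermitian quotient $F$ of degree $d$ satisfies $M_\delta(F)\le C\,dL$.*

2- *For every basis $e$ of $\mathbf C_d[z]$, there are real polynomials $f,g$ of degree at most $d$ for which the function (1) satisfies $M_\delta(F)\ge c\,dL$.*

3- *Let $d\ge8$ be even and let $\eta>0$. For every basis $e$, there are real polynomials $f,g$ of degree at most $d$ and a level $\mu\le(1+\eta)\min F$ such that $\{F\le\mu\}$ has at least $(d-4)(d-6)/4$ connected components.*

Since the dependence on $\delta$ is logarithmic, noise of inverse polynomial size removes the quadratic behavior.

**Theorem 1.2** *Take the monomial basis, $d\ge2$ and $0<\sigma\le1$. Let $(f,g)$ be obtained from any pair of norm at most $1$ by adding independent centered complex Gaussian variables of variance $\sigma^2$ to all the coefficients. Then the expected number of critical points of (1) on $\widehat{\mathbf C}$ is at most $C\,d\log(d/\sigma)$, with $C$ absolute.*

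**Remark:**

1. The set $\{F\le\epsilon^2\}$ consists of the common roots of the pairs within distance $\epsilon$ of $(f,g)$. By part 3 it can have about $d^2/4$ components. By part 1, for every $\epsilon$, it lies in at most $CdL$ components of $\{F\le(1+\delta)\epsilon^2\}$.

2. Part 1 involves no condition number and no bound on the coefficients. It applies to any number of polynomials. For $d\ge2$ it also applies to the nearest polynomial with a double root, whose objective $\|fe'-f'e\|^2/\|e\wedge e'\|^2$ is a Hermitian quotient of degree $2d-2$.

3. We treat one common root, as in [5], and not gcds of a prescribed higher degree. The minima in part 3 are only nearly global. We do not know whether (1) can have more than $O(d)$ isolated global minima.

### 1.3 Other approaches in the literature

#### 1.3.1 Algebraic and optimization approaches

Global methods for the nearest gcd use elimination [8], sums of squares [11] or bisection [5]. Local methods are developed in [7, 13, 16], among others. The bound $M_0(F)=O(d^2)$ follows at once from classical results [9]. Burke, Lewis and Overton [4] proved a similar quadratic bound for the distance to uncontrollability. To our knowledge, neither a superlinear lower bound for (1) nor a sharp bound in terms of the depth was known.

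#### 1.3.2 Coarse counts

The strategy of approximating by polynomials on cells, and then integrating a small gradient along short semialgebraic paths, is due to Yomdin [15]. Counts that ignore oscillations smaller than $\delta$ are studied through persistent homology in [2, 3]. The bounds there are powers of $1/\delta$ for Sobolev functions, and powers of $\log(\mu/\delta)$ for analytic maps of maximum modulus $\mu$. Our count is of the same kind, applied to $\log F$. The difference is that the degree is the only control we have on $F$.

#### 1.3.3 Piecewise approximation

Moroz [10] approximates a polynomial of degree $d$ on the unit disc, to $m$ bits, by $O(d/m)$ polynomials of degree $O(m)$. This is the model for Section 2. His covering is fixed, and his error is measured against the norm of the coefficients. We need a pointwise relative error, since $F$ may be arbitrarily small and may vary at arbitrarily small scales. Our covering therefore depends on the data.

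#### 1.3.4 Harmonic polynomials

Wilmshurst [14] obtained harmonic polynomials of degree $n$ with $n^2$ zeros by intersecting two pencils of lines. Section 4 uses this configuration.

## 2 The proposed covering method

### 2.1 Principles

The letters $c,C$ denote positive absolute constants that may change from line to line. Hermitian products are linear in the first argument, and $\partial=\partial/\partial z$. We write $B(a,r)$ for a closed disc, and

$$A(a;r,R)=\{z: r\le|z-a|\le R\},\qquad 0<r<R<\infty .$$

We use three classical facts.

- **(F1)** A subset of $\mathbf R^2$ defined by a bounded number of polynomial equations and non-strict inequalities of degree at most $q$ has at most $Cq^2$ connected components [9].
- **(F2)** A semialgebraic set is locally connected. Two points in the same component are joined in it by a simple semialgebraic arc [1].
- **(F3)** The length of a curve on a unit sphere is $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin. This is Crofton's formula [12].

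The angle $\angle(v,w)\in[0,\pi/2]$ between nonzero vectors is defined by $\cos\angle(v,w)=|\langle v,w\rangle|/(\|v\|\|w\|)$. It satisfies the triangle inequality. To a polynomial vector $U$ without zeros we attach

$$U^\#=\frac{\|U\wedge U'\|}{\|U\|^2},\qquad \omega_U=\frac1{2\pi}\Delta\log\|U\|.$$

Thus $U^\#\|U\|$ is the norm of the component of $U'$ orthogonal to $U$. Multiplying $U$ by a nonvanishing holomorphic function does not change $U^\#$. The measure $\omega_U$ is nonnegative, has a continuous density, and has total mass $\deg U$.

**Lemma 2.1** *Let $Z$ be $\delta$-separated for a Hermitian quotient $F$, with $0\le\delta\le1$.*

1- *$Z$ is $\delta$-separated for every function uniformly close enough to $F$.*

2- *There is a $\delta$-separated set of local minima of $F$ with the same cardinality as $Z$.*

**Proof.** Let $z\ne z'$ be in $Z$ and put $\ell=(1+\delta)\max(F(z),F(z'))$. By (F2), these points lie in different components of $\{F\le\ell\}$. A decreasing intersection of compact connected sets is connected, so they also lie in different components of $\{F\le\ell+\epsilon\}$ for some $\epsilon>0$. A perturbation of size at most $\epsilon/3$ keeps them separated.

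For point 2, let $K_z$ be the component of $\{F\le F(z)\}$ containing $z$. These sets are pairwise disjoint. Replace $z$ by a point minimizing $F$ on $K_z$, which is a local minimum by local connectedness. A path between two new points extends, inside $K_z\cup K_{z'}$, to a path from $z$ to $z'$. The extended path has a point where $F>\ell$, and this point must lie on the original path. □

**Proposition 2.2** *Let $F=\|u\|^2/\|e\|^2$ and put*

$$V=u\otimes e,\qquad W=u'\otimes e-u\otimes e'.$$

*Suppose that $V$ and $W$ have no zeros, and let $s=\cos\angle(V,W)$. Then the critical points of $F$ in $\mathbf C$ are the zeros of $s$, and*

$$|\nabla\log F|\,\sqrt{1-s^2}=2\,s\,V^\#. \tag{2}$$

**Proof.** Write $u'=\kappa_1u+u_\perp$ and $e'=\kappa_2e+e_\perp$, with $u_\perp\perp u$ and $e_\perp\perp e$. Then $\kappa:=\kappa_1-\kappa_2=\partial\log F$, so $|\nabla\log F|=2|\kappa|$. Moreover,

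$$W=\kappa V+u_\perp\otimes e-u\otimes e_\perp,\qquad V'=(\kappa_1+\kappa_2)V+u_\perp\otimes e+u\otimes e_\perp .$$

In each sum the three terms are mutually orthogonal. Hence the component of $W$ orthogonal to $V$ has norm $V^\#\|V\|$, and $s^2=|\kappa|^2/(|\kappa|^2+(V^\#)^2)$. □

Only the directions of $V$ and $W$ appear in (2). We will therefore never have to approximate $F$ itself.

### 2.2 Construction of a covering

Given a measure $\omega$ and a number $L>0$, we call the annulus $A(a;r,R)$ *light* if $\omega\big(A(a;r/8,8R)\big)\le L$. The ratio $R/r$ is not restricted.

**Proposition 2.3** *Let $\omega$ be a finite measure on $\mathbf C$ with a continuous density. Every finite set $Z\subset\mathbf C$ is covered by at most $C(1+\omega(\mathbf C)/L)$ light annuli.*

**Proof.** *Step 1: a finite set that detects the mass.* Put $\omega_0=\omega$. As long as $\omega_{i-1}(\mathbf C)>L$, choose a disc $B_i=B(b_i,r_i)$ of smallest radius with $\omega_{i-1}(B_i)\ge L$, and let $\omega_i$ be the restriction of $\omega_{i-1}$ to the complement of $B_i$. There are at most $\omega(\mathbf C)/L$ steps, and the radii are positive and nondecreasing. Let $Y$ consist of $0$ and all the points $b_i$ and $b_i+r_i$. We claim that

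$$A(a;r/25,25R)\cap Y=\emptyset\quad\Longrightarrow\quad A(a;r,R)\text{ is light}. \tag{3}$$

Let $B_1,\dots,B_j$ be the chosen discs of radius at most $8R$. Suppose that one of them, $B_i$, meets $A(a;r/8,8R)$. Then $b_i$ and $b_i+r_i$ are within $24R$ of $a$, hence within $r/25$ of $a$. So $B_i\subset B(a,3r/25)$, which is impossible because $3/25<1/8$. Therefore

$$\omega\big(A(a;r/8,8R)\big)\le\omega_j\big(B(a,8R)\big)\le L.$$

The last inequality holds because either the process stops at step $j$ or $r_{j+1}>8R$. This proves (3).

It remains to cover $Z$ by $C|Y|$ light annuli. Each point of $Z\cap Y$ lies in a tiny light annulus, so we may assume that $Z\cap Y=\emptyset$.

*Step 2: ordinary points.* Order $Y$ as $y_1,y_2,\dots$, choosing at each step a point farthest from the previous ones, as in [6]. Let $t_i$ be the distance from $y_i$ to the previous points, with $t_1=\infty$. For $t>0$, the set $Y_t=\{y_i:t_i\ge t\}$ is an initial segment of $Y$. Its points are at mutual distance at least $t$, and every point of $Y$ is at distance less than $t$ from it.

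For $z\in Z$ put $\rho=\operatorname{dist}(z,Y)$. Call $z$ *ordinary* if, for some $i$,

$$\rho/100\le t_i<300\rho\quad\text{and}\quad|z-y_i|\le100\rho .$$

The ordinary points attached to a given $i$ lie in $B(y_i,10^4t_i)$, at distance more than $t_i/300$ from $Y$. Put $\tau=t_i/30000$. These points are covered by at most $C$ discs $B(z,\tau)$ centered at some of them. Each such disc lies in $A(z+2\tau;\tau,3\tau)$, which is light by (3) since $77\tau<t_i/300$. So $C|Y|$ light annuli cover the ordinary points.

*Step 3: the other points.* Suppose that $z$ is not ordinary. The points of $Y_{\rho/100}$ in $B(z,100\rho)$ then belong to $Y_{300\rho}$, so there is at most one. Every point of the nonempty set $Y\cap B(z,99\rho)$ is at distance less than $\rho/100$ from such a point. Hence there is exactly one, say $p$. We have $\rho\le|z-p|\le2\rho$, and

$$\text{every }y\in Y\text{ satisfies}\quad|y-p|<\rho/100\quad\text{or}\quad|y-p|>97\rho. \tag{4}$$

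Call $T_z=\{y\in Y:|y-p|<\rho/100\}$ the cluster of $z$. It determines $p$, which is its first element.

Suppose that two clusters $T_z$ and $T_{z'}$ meet, with $\rho\le\rho'$. Every point of $T_z$ is then within $3\rho'/100$ of $p'$, so $T_z\subset T_{z'}$ by (4). Thus any two clusters are nested or disjoint, and there are fewer than $2|Y|$ of them.

Fix a cluster. Let $r$ and $R$ be the smallest and the largest value of $|z-p|$ over the points $z$ having this cluster. By (4), the points of the cluster satisfy $|y-p|<r/100$, and the other points of $Y$ satisfy $|y-p|>48R$. So $A(p;r/2,R)$ is light by (3), and it contains all these points $z$. □

### 2.3 Approximation on a light annulus

**Proposition 2.4** *Let $L,m\ge1$. Let $U$ be a polynomial vector without zeros such that $\omega_U(A(0;r/8,8R))\le L$. There is a polynomial vector $\tilde U$ without zeros, of degree at most $C(L+m)$, such that on $A(0;r,R)$*

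$$\angle(U,\tilde U)\le2^{-m},\qquad U^\#\le8\,\tilde U^\#+\frac1R+\frac r{|z|^2}. \tag{5}$$

**Proof.** The inversion $z\mapsto rR/z$ exchanges the two ends of the annulus. It preserves the hypothesis when $U$ is replaced by $z^{\deg U}U(rR/z)$, and it preserves the measure $d\lambda=|z|^{-2}dx\,dy$. So each estimate proved at the outer end has a counterpart at the inner end.

*Step 1: choice of a denominator.* Put

$$\Omega=\{R<|z|<8R\},\qquad K_+=A(0;2R,7R),\qquad K_-=A(0;r/7,r/2).$$

Let $G$ be the Green potential of $\omega_U$ in $\Omega$. Then $\Delta G=-2\pi\omega_U$ in $\Omega$, and

$$0\le G(z)\le\int_\Omega\log\frac{16R}{|z-\zeta|}\,d\omega_U(\zeta).$$

The mean of $G$ on $K_+$ is at most $CL$, so $G(\zeta_+)\le CL$ for some $\zeta_+\in K_+$. Define $\zeta_-\in K_-$ in the same way at the inner end.

Choose unit vectors $v_\pm$ proportional to $U(\zeta_\pm)$ with $\langle v_+,v_-\rangle\ge0$. Let $v$ be the unit vector in the direction of $v_++v_-$, and put

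$$P=\langle U,v\rangle,\qquad \varphi=\log\big(\|U\|/|P|\big).$$

Then $P$ is a nonzero polynomial, $\varphi\ge0$, and $\varphi(\zeta_\pm)\le\log\sqrt2$. Also $\Delta\varphi=2\pi(\omega_U-\nu)$, where $\nu$ counts the zeros of $P$ with multiplicity.

The function $\varphi+G$ is nonnegative and superharmonic in $\Omega$, and it is at most $CL$ at $\zeta_+$. We apply the weak Harnack inequality, that is, the mean value inequality along chains of boundedly many discs. Doing the same at the inner end, we get

$$\int_{K_+\cup K_-}\varphi\,d\lambda\le CL. \tag{6}$$

*Step 2: the denominator has few zeros.* Take a smooth function $0\le\chi\le1$, equal to $1$ on $A(0;r/6,6R)$ and to $0$ outside $A(0;r/7,7R)$, with $|\Delta\chi|\le C|z|^{-2}$. Its Laplacian is supported in $K_+\cup K_-$. By (6),

$$\int\chi\,d\nu=\int\chi\,d\omega_U-\frac1{2\pi}\int\varphi\,\Delta\chi\,dx\,dy\le CL .$$

So the zeros $z_1,\dots,z_k$ of $P$ in $A(0;r/6,6R)$, listed with multiplicity, number $k\le CL$.

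*Step 3: two good circles.* For $|z|=t\in[3R,4R]$, Jensen's formula and (6) give

$$\varphi(z)\le\frac1{\pi R^2}\int_{B(z,R)}\varphi\,dx\,dy+\sum_{j=1}^k\log^+\frac R{|z-z_j|}\le CL+\sum_{j=1}^k\log^+\frac R{\big|t-|z_j|\big|}.$$

Each term of the last sum has mean at most $2$ over $t\in[3R,4R]$. Hence $\varphi\le CL$ on some circle $|z|=R'$ with $R'\in[3R,4R]$. Likewise $\varphi\le CL$ on some circle $|z|=r'$ with $r'\in[r/4,r/3]$.

*Step 4: truncation.* In an orthonormal basis starting with $v$, we have $U/P=(1,X)$. The vector $X$ is rational, and $\|X\|\le\exp(CL)$ on the two circles. Let $X_0$ be the sum of its principal parts at the poles between them. Between the circles, the residue theorem gives

$$X(z)-X_0(z)=\frac1{2\pi i}\Big(\oint_{|\zeta|=R'}-\oint_{|\zeta|=r'}\Big)\frac{X(\zeta)}{\zeta-z}\,d\zeta=\sum_{j\in\mathbf Z}\xi_jz^j,$$

where $\|\xi_j\|\le\exp(CL)(3R)^{-j}$ and $\|\xi_{-j}\|\le\exp(CL)(r/3)^j$ for $j\ge1$. Put $E=\sum_{|j|>J}\xi_jz^j$. For a suitable integer $J\le C(L+m)$, we have on $A(0;r,R)$

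$$\|E\|\le2^{-m-1},\qquad\|E'\|\le\frac1R+\frac r{|z|^2}.$$

Let $\tilde X=X-E$. This vector is rational, with denominator dividing $z^J\prod_j(z-z_j)$. Multiplying $(1,\tilde X)$ by its least common denominator gives a polynomial vector $\tilde U$ without zeros, of degree at most $2J+k$.

By continuity, it suffices to check (5) away from the $z_j$. There $\sin\angle(U,\tilde U)\le\|E\|$, which gives the first inequality. For the second, consider the norms

$$|\xi|_X=\frac{\|(1,X)\wedge(0,\xi)\|}{1+\|X\|^2},$$

so that $U^\#=|X'|_X$ and $\tilde U^\#=|\tilde X'|_{\tilde X}$. We have $|\xi|_X\le\|\xi\|$, while the numerator is at least $\|\xi\|$. Since $\|X-\tilde X\|\le1$, passing from $\tilde X$ to $X$ changes the numerator by a factor at most $2$ and the denominator by a factor at most $4$. Hence

$$U^\#\le|\tilde X'|_X+|E'|_X\le8\,\tilde U^\#+\|E'\|. \qquad\square$$

## 3 Analysis of the number of minima

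### 3.1 A length estimate

**Lemma 3.1** *Let $U$ be a polynomial vector of degree at most $q$ without zeros. Let $\gamma$ be a simple semialgebraic arc in the zero set of a nonzero real polynomial of degree $k$ in two variables. Then $\int_\gamma U^\#\,|dz|\le5qk$.*

**Proof.** The orthogonal projector $\Pi(z)$ onto the line spanned by $U(z)$ lies on the unit sphere of the Hermitian matrices, for the Frobenius norm. The length of $\Pi\circ\gamma$ is $\sqrt2\int_\gamma U^\#|dz|$.

A Hermitian matrix $H$ is orthogonal to $\Pi(z)$ exactly when $\langle HU(z),U(z)\rangle=0$. This is a real polynomial equation of degree at most $2q$. At any fixed point it fails for almost every $H$. So, for almost every $H$, it has no factor in common with the equation of the curve, once the irreducible factors without real zeros are discarded. It then has at most $2qk$ solutions on $\gamma$, by Bézout's theorem. By (F3), the length of $\Pi\circ\gamma$ is at most $2\pi qk$. □

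### 3.2 Proof of Theorem 1.1, part 1

Let $Z$ be $\delta$-separated. Append to $u$ the two components $\epsilon$ and $\epsilon z$. This adds $\epsilon^2(1+|z|^2)/\|e\|^2$ to $F$, which is uniformly small when $\epsilon>0$ is small. By Lemma 2.1, $Z$ remains $\delta$-separated.

Now $V$ has no zeros. Neither does $W$: the equality $W(z)=0$ would give $u'(z)=\kappa u(z)$ for some $\kappa$, which the two new components exclude. Using Lemma 2.1 again, and discarding the point $\infty$ if necessary, we may assume that $Z$ consists of critical points in $\mathbf C$.

The critical set $\{\langle W,V\rangle=0\}$ has at most $Cd^2$ components by (F1), and $F$ is constant on each of them by (F2). So $|Z|\le Cd^2$. This settles the case $L=d$, and we assume from now on that $L=\log_2(2/\delta)<d$.

The measure $\omega_V+\omega_W$ has mass at most $4d$. By Proposition 2.3, $Z$ is covered by at most $Cd/L$ annuli that are light for this measure. It therefore suffices to show that each of them contains at most $CL^2$ points of $Z$. After a translation, such an annulus is $A=A(0;r,R)$.

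**A set of low degree containing the critical points.** Let $m=C_1L$, where the absolute constant $C_1\ge3$ will be chosen last. Proposition 2.4 gives approximations $\tilde V$ and $\tilde W$ of degree at most $q=C(L+m)$. Put $\tilde s=\cos\angle(\tilde V,\tilde W)$, so that $|s-\tilde s|\le2^{1-m}$ on $A$. Define

$$S=\{z\in A:\tilde s(z)\le2^{1-m}\}.$$

This set contains $Z\cap A$. On $S$ we have $s\le2^{2-m}\le1/2$, so (2) gives

$$|\nabla\log F|\le10\cdot2^{-m}\,V^\#\quad\text{on }S. \tag{7}$$

We have $S=A\cap\{h\ge0\}$, where

$$h=4^{1-m}\|\tilde V\|^2\|\tilde W\|^2-|\langle\tilde W,\tilde V\rangle|^2$$

is a real polynomial of degree at most $4q$. If $h$ vanishes identically, we replace it by $1$. The boundary of $S$ is contained in

$$\Gamma=\big\{z\in S:\ h(z)\,(|z|^2-r^2)\,(|z|^2-R^2)=0\big\},$$

which has at most $Cq^2$ components by (F1).

**One point per component.** Move each point of $Z\cap A$ horizontally to the right until it first meets $\Gamma$. The segment, possibly reduced to a point, stays in $S$.

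Suppose that two distinct points $z,z'\in Z\cap A$ reach the same component of $\Gamma$. By (F2), they are joined in $S$ by a path $\gamma$ made of at most three simple arcs, each on a curve of degree at most $4q+4$. On $A$, the polynomial vectors $(R,z)$ and $(r,z)$ satisfy

$$(R,z)^\#=\frac R{R^2+|z|^2}\ge\frac1{2R},\qquad(r,z)^\#=\frac r{r^2+|z|^2}\ge\frac r{2|z|^2}.$$

So (5) and Lemma 3.1 give $\int_\gamma V^\#|dz|\le Cq^2$. By (7), the variation of $\log F$ along $\gamma$ is at most

$$C\,2^{-m}q^2\le C\,2^{-C_1L}(1+C_1)^2L^2,$$

where $C$ does not depend on $C_1$. Fix $C_1$ so large that this is at most $2^{-L}$ for every $L\ge1$. Since $2^{-L}=\delta/2\le\log(1+\delta)$, we get $F\le(1+\delta)F(z)$ along $\gamma$. This contradicts the separation of $z$ and $z'$.

Hence $|Z\cap A|\le Cq^2\le CL^2$. □

### 3.3 Proof of Theorem 1.2

Write $u=(f,g)=\sum_kc_kz^k$ with $c_k\in\mathbf C^2$, and put $D=\sum_{k=0}^d|z|^{2k}$. The change of chart $z\mapsto1/z$ reverses the coefficients and preserves the hypotheses. So the estimates below, stated for $|z|\le1$, hold in both charts. Let $\Lambda(z)$ be the smallest absolute value of an eigenvalue of the Hessian of $F$ at $z$.

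**An estimate at one point.** Fix $z$ with $|z|\le1$ and put $\kappa=\partial\log D$. Then

$$\partial F=\frac{\langle u'-\kappa u,\,u\rangle}D,\qquad\partial^2F=\frac{\langle u''-2\kappa u'+(\kappa^2-\partial\kappa)u,\,u\rangle}D,$$

while $\partial\bar\partial F$ depends only on $u(z)$ and $u'(z)$. Moreover,

$$|\nabla F|=2|\partial F|,\qquad\Lambda=2\,\big|\,|\partial\bar\partial F|-|\partial^2F|\,\big|,\qquad1\le D\le d+1.$$

Condition on $c_3,\dots,c_d$. The triple $(u,u',u'')(z)$ is the image of $(c_0,c_1,c_2)$ under a triangular affine map whose linear part has a bounded inverse. Hence $u$, then $u'$ given $u$, then $u''$ given $(u,u')$, are Gaussian vectors of $\mathbf C^2$ with scalar covariance at least $c\sigma^2$.

A complex Gaussian variable of variance $\tau^2$ and any mean has density at most $1/(\pi\tau^2)$, and its modulus has density at most $C/\tau$. We apply this to $\langle u',u\rangle$ and to $\langle u'',u\rangle$, shifted by the conditioned terms. This gives

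$$\mathbf P\big(|\nabla F(z)|\le\epsilon,\ \Lambda(z)\le\epsilon\big)\le C\,\mathbf E\Big[\Big(\frac{d\,\epsilon}{\sigma\|u(z)\|}\Big)^3\Big]\le C\,d^3\sigma^{-6}\epsilon^3. \tag{8}$$

The last step uses that $u(z)$ has density at most $C\sigma^{-4}$ in $\mathbf R^4$.

**A uniform estimate.** By Markov's inequality, $\sum\|c_k\|^2\le d^2$ outside an event of probability at most $4/d$. When this bound holds, we have $F\le B$ on the disc $|z|\le1+1/d$, and the gradient and Hessian of $F$ are $B$-Lipschitz there, with $B=d^C$.

Take an $(\epsilon/B)$-net of the unit disc with at most $C(B/\epsilon)^2$ points, where $\epsilon\le1$. A critical point with $\Lambda\le\epsilon$ yields a point of the net with $|\nabla F|\le\epsilon$ and $\Lambda\le2\epsilon$. By (8), this has probability at most $CB^2d^3\sigma^{-6}\epsilon$.

Letting $\epsilon\to0$, with an arbitrary bound on the coefficients in place of $d^2$, shows that $F$ is almost surely a Morse function. It then has at most $Cd^2$ critical points, by (F1).

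Now take $\epsilon=\sigma^6/(B^2d^4)$. Outside an exceptional event of probability at most $C/d$, the bounds involving $B$ hold, and every critical point in the unit disc of either chart has $\Lambda>\epsilon$.

**Conclusion.** We work outside the exceptional event. Put $\rho=\epsilon/(2B)$ and $\delta=\epsilon\rho^2/(8B)$. On the disc of radius $\rho$ around a local minimum $z$, the Hessian is at least $\epsilon/2$. So this disc contains no other critical point, and on its boundary

$$F\ge F(z)+\epsilon\rho^2/4>(1+\delta)F(z).$$

The local minima therefore form a $\delta$-separated set. In the same way, the local maxima form a $\delta$-separated set for $1/F$, which is almost surely a Hermitian quotient of degree $d$.

Since $\log_2(2/\delta)\le C\log(d/\sigma)$, part 1 of Theorem 1.1 bounds the number of extrema by $Cd\log(d/\sigma)$. On the sphere, the number of saddles is the number of extrema minus $2$. The exceptional event contributes at most $(C/d)\cdot Cd^2=O(d)$ to the expectation. □

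## 4 Example

We now prove parts 2 and 3 of Theorem 1.1. For $n\ge4$ and $0<\beta<1$, put

$$f_0(w)=1-\beta^2w^{2n}+\beta^3(1+w)^{2n},\qquad g_0(w)=\sqrt2\,\beta\,w^n.$$

Expanding $\Phi=|f_0|^2+|g_0|^2$ gives

$$\Phi=1+4\beta^2(\operatorname{Im}w^n)^2+2\beta^3\operatorname{Re}(1+w)^{2n}+\beta^4\big|w^{2n}-\beta(1+w)^{2n}\big|^2. \tag{9}$$

For small $\beta$, the second term creates valleys along $n$ lines through $0$. The third term oscillates along these valleys.

### 4.1 A grid of minima

The angles $\alpha=\arg w$ and $\theta=\arg(1+w)$ identify the upper half-plane with the triangle $0<\theta<\alpha<\pi$. By the law of sines,

$$|w|=\frac{\sin\theta}{\sin(\alpha-\theta)},\qquad|1+w|=\frac{\sin\alpha}{\sin(\alpha-\theta)}. \tag{10}$$

Put $h=\pi/(2n)$. For integers $j,k$ with $k\ge1$ and $k+2\le j\le n-1$, the square

$$|\alpha-2jh|\le h,\qquad|\theta-(2k+1)h|\le h$$

lies in this triangle. We call *cells* the corresponding regions of the $w$-plane and their complex conjugates. There are $(n-2)(n-3)$ cells. They are closed topological discs with disjoint interiors, and they avoid $0$ and $-1$. The *center* of a cell is the point corresponding to the center of its square.

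**Lemma 4.1** *Suppose that $|w|^{2n}$ and $|1+w|^{2n}$ lie in $[1/B,B]$ on a cell, and that $\beta\le1/(4B^3)$. Then $\Phi<1$ at the center of the cell, and $\Phi\ge1+2\beta^3/B$ on its boundary.*

**Proof.** The last term of (9) lies between $0$ and $4\beta^4B^2\le\beta^3/B$.

At the center, $w^n$ is real and $(1+w)^{2n}$ is negative. So $\Phi\le1-\beta^3/B$.

On the two sides where $\theta$ is constant, $(1+w)^{2n}$ is positive. So $\Phi\ge1+2\beta^3/B$.

On the two other sides, $w^n$ is purely imaginary. So $\Phi\ge1+4\beta^2/B-2\beta^3B\ge1+2\beta^3/B$. □

### 4.2 Proof of Theorem 1.1, part 2

Consider the region where $\theta$, $\alpha-\theta$ and $\pi-\alpha$ are all at least $\pi/6$. It has positive area, so it contains at least $cn^2$ cells once $n\ge n_0$, for an absolute constant $n_0\ge4$. By (10), $|w|$ and $|1+w|$ lie in $[1/2,2]$ there. On these cells we may take $B=4^n$ and $\beta=1/(4B^3)$, which gives $\beta^3/B=2^{-20n-6}$.

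Let $n=\lfloor L/27\rfloor$. If $n<n_0$, then $L$ is bounded. It is then enough to take $f=g=z^d-1$, whose $d$ roots are $\delta$-separated.

Otherwise $\delta\le2^{1-L}\le\beta^3/B$. Put $\ell=\lfloor d/(2n)\rfloor\ge d/(4n)$ and, for $t>0$,

$$f(z)=f_0\big((z/t)^\ell\big),\qquad g(z)=g_0\big((z/t)^\ell\big).$$

These are real polynomials of degree at most $d$. As $t\to0$,

$$\|e(0)\|^2F(t\zeta)\longrightarrow\Phi(\zeta^\ell)\quad\text{uniformly on compact sets}. \tag{11}$$

The preimage of a cell under $z\mapsto(z/t)^\ell$ consists of $\ell$ disjoint copies of it. A path joining the centers of two different copies, of the same cell or of different cells, crosses both boundaries. By Lemma 4.1 and (11), all these centers form a $\delta$-separated set when $t$ is small. Their number is at least $cn^2\ell\ge c\,dL$. □

### 4.3 Proof of Theorem 1.1, part 3

Take $n=d/2$ and $\ell=1$, and choose $B$ large enough for all the cells. Let $\mu=\|e(0)\|^{-2}$. By Lemma 4.1 and (11), if $\beta$ is small and then $t$ is small, we have $F<\mu$ at every center and $F>\mu$ on every boundary. So $\{F\le\mu\}$ has at least $(n-2)(n-3)=(d-4)(d-6)/4$ components.

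It remains to bound $\min F$ from below. Let

$$\Phi_0=|1-\beta^2w^{2n}|^2+|g_0|^2=1+4\beta^2(\operatorname{Im}w^n)^2+\beta^4|w|^{2d}.$$

We have $|\beta^3(1+w)^{2n}|\le4^n\beta^3\max(1,|w|^{2n})\le4^n\beta\sqrt{\Phi_0}$. If $4^n\beta<1$, the triangle inequality in $\mathbf C^2$ gives

$$\Phi(w)\ge(1-4^n\beta)^2\,\big(1+\beta^4|w|^{2d}\big)\quad\text{for all }w.$$

There is a constant $K$, depending on $e$ and $\eta$, such that $\mu\|e(z)\|^2\le1+\eta/2+K|z|^{2d}$ for all $z$. If $Kt^{2d}\le\beta^4$, it follows that

$$F(tw)=\frac{\Phi(w)}{\|e(tw)\|^2}\ge\mu\,\frac{(1-4^n\beta)^2}{1+\eta/2}\quad\text{for all }w.$$

For small $\beta$ the right-hand side is at least $\mu/(1+\eta)$. □

In degree $100$, this construction gives at least $2256$ separate regions of almost optimal common roots. Its coefficients are of very different sizes, and its minima are very shallow. Part 1 of Theorem 1.1 shows that the shallowness is unavoidable: $M_\delta(F)$ can be of order $d^2$ only if $\delta$ is exponentially small in $d$.
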